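# Optimality of AIC for binary and Poisson penalized spline additive models with small leverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing parameters of a generalized additive model are often chosen by minimizing the deviance plus twice the effective degrees of freedom (AIC). We prove an oracle inequality for this rule in logistic and Poisson log-linear models with $n$ independent responses, a design matrix of full column rank and $d\le n$ quadratic penalties. Let $h$ be the largest leverage of the unpenalized fit, on the scale of the linear predictor. If $h\log n$ is below an absolute constant then, with high probability, the selected fit has Kullback–Leibler loss at most $1+C\sqrt{h\log n}+\delta$ times the best loss, plus $C(a+d\log n)/\delta$. Here $0<\delta\le1$, and $a$ is the largest error in projecting the true predictor on the basis. Conversely, for any leverage bound $h\ge n^{-1/20}$ and large $n$, there are designs and penalties on which every selection rule loses a factor $1+c\min(1,\sqrt{h\log n})$ with probability at least $1/20$, for some true predictor. For a fixed Hölder-$1/2$ additive predictor that is not a polynomial, and covariates whose density on the unit cube is bounded above and below, AIC is asymptotically optimal with $K$ equally spaced knots whenever $\log n\ll K\ll n/\log n$.

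*Keywords:* Automatic smoothing parameter selection; Degrees of freedom; Kullback–Leibler loss; Oracle inequality; Penalized likelihood

## 1. Introduction

Generalized additive models (GAM) are a standard tool for binary and count data (Hastie and Tibshirani, 1990). They are commonly fitted with low-rank penalized splines, with the amount of smoothing chosen by AIC (Marx and Eilers, 1998; Wood, 2008). A basic question is whether the resulting fit is nearly as good as the best one that any choice of smoothing parameters would have given.

For least squares fits there is a well developed answer. Li (1986) proved that Mallows' criterion is asymptotically optimal for one ridge parameter and normal errors, provided only that the smallest total risk diverges. Kneip (1994) and Bellec and Yang (2019) give finite sample bounds for tuning ordered smoothers. Several smoothing parameters are considered by Gu and Ma (2005), Arlot and Bach (2009) and Kim and Huo (2014). All of this work uses the linearity of the fit in the response.

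For a GAM the fit is nonlinear, its degrees of freedom are random, and it may fail to exist. The criteria of O'Sullivan et al. (1986) and Xiang and Wahba (1996) were justified by expansions and simulation. Rigorous results are available for related problems, such as variable selection (Flynn et al., 2013), approximate cross-validation with normally distributed covariates (Rad and Maleki, 2020) and limit distributions of tuned estimators (Dæhlen et al., 2026). We know of no counterpart of Li's theorem for the GAM criterion minimized over all smoothing parameters.

Aerts et al. (2002) obtained explicit risk approximations for penalized spline GAM by linearizing the fit at the true predictor, without bounding the error of that step. We start from their linearization and observe that its remainder is bounded, observation by observation, by the loss itself. This follows from the self-concordance property used by Bach (2010). That property is usually applied by confining the fit to a region where the weights are nearly constant. For splines this calls for $o(\sqrt n)$ degrees of freedom and excludes heavily smoothed fits. No such confinement is needed here.

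Our main results are Results 4 and 5. The first is an oracle inequality for AIC in the logistic and Poisson models, valid when the maximal leverage $h$ is below a constant multiple of $1/\log n$. Nonlinearity adds a term of order $\sqrt{h\log n}$ to its leading constant, whatever the number $d\le n$ of smoothing parameters. The second shows that, for $h\ge n^{-1/20}$ and in the worst case over designs and penalties, no selection rule can reduce the order of this term. In particular, Li's theorem has no extension to these models without a condition on the design.

Section 2 treats the risk and the degrees of freedom, and Section 3 treats smoothing parameter selection. Proofs are in the Appendix.

## 2. Generalized additive models

Let $Y_1,\dots,Y_n$ be independent, $n\ge3$, with log likelihoods $Y_i\eta_i-b(\eta_i)$ up to constants, where

$$b(t)=\log(1+e^t)\quad\text{(binary)}\qquad\text{or}\qquad b(t)=e^t\quad\text{(Poisson)}.$$

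Binomial data are covered by listing the trials separately. The true predictor $\eta\in\mathbb R^n$ is arbitrary. Put $\mu_i=b'(\eta_i)$, $v_i=b''(\eta_i)$, $F=\operatorname{diag}(v_i)$ and $\|u\|_v^2=\sum_i v_iu_i^2$. Scalar functions act on vectors entrywise.

Let $X$ be a fixed $n\times p$ matrix of rank $p$ with rows $x_i^T$. Let

$$A_\alpha=\sum_{j=1}^d\alpha_jD_j,\qquad \alpha\in[0,\infty)^d,\quad 1\le d\le n,$$

where the $D_j$ are positive semidefinite. In a penalized spline additive model, $X$ contains an intercept and a truncated polynomial basis for each covariate, and $D_j$ picks out the coefficients of the $j$th set of truncated polynomials. Parametric terms and overlapping penalties are also allowed. The fit is $\hat\eta_\alpha=X\hat\beta_\alpha$, where $\hat\beta_\alpha$ maximizes

$$\sum_{i=1}^n\{Y_ix_i^T\beta-b(x_i^T\beta)\}-\tfrac12\beta^TA_\alpha\beta .$$

Its Kullback–Leibler loss is

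$$L(\alpha)=\sum_{i=1}^n\ell_i,\qquad \ell_i=b(\hat\eta_{\alpha i})-b(\eta_i)-\mu_i(\hat\eta_{\alpha i}-\eta_i).$$

We work with the loss, rather than its expectation, because the fit can fail to exist with positive probability.

The first order approximation of Aerts et al. (2002, Section 3.2) is

$$\tilde\eta_\alpha=G_\alpha(F\eta+Y-\mu),\qquad G_\alpha=X(X^TFX+A_\alpha)^{-1}X^T .$$

Two numbers will describe the problem:

$$h=\max_i\,(G_0)_{ii},\qquad a=\|\eta-G_0F\eta\|_\infty .$$

Thus $h$ is the largest variance of an entry of $\tilde\eta_0$. If the $v_i$ are bounded away from zero and infinity, it has the order of the largest least squares leverage of $X$. The number $a$ is zero when $\eta$ lies in the column space of $X$. Neither number depends on the penalties or on the choice of basis for that space.

**Result 1.** *If $\|G_0(Y-\mu)\|_\infty<1$, the fit exists and is unique for every $\alpha$. Whenever the fit exists,*

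$$\hat\eta_\alpha=\tilde\eta_\alpha-G_\alpha r,\qquad |r_i|\le\ell_i\quad(i=1,\dots,n), \tag{1}$$

*where $r=b'(\hat\eta_\alpha)-\mu-F(\hat\eta_\alpha-\eta)$.*

The bound in (1) holds however far the fit is from the truth. Below, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 2.1. Approximation of the risk

The information-weighted risk of the linearized fit has the closed form

$$R(\alpha)=E\|\tilde\eta_\alpha-\eta\|_v^2=\operatorname{tr}\{(G_\alpha F)^2\}+\|G_\alpha F\eta-\eta\|_v^2 .$$

Write $\tau=d\log n$ and $\kappa(\alpha)=\|G_\alpha F\eta-\eta\|_\infty+\sqrt{h\tau}$.

**Result 2.** *If $h\log n\le c$ then, with probability at least $1-n^{-2}$,*

$$|2L(\alpha)-R(\alpha)|\le C\big\{\kappa(\alpha)R(\alpha)+\sqrt{\tau R(\alpha)}+\tau\big\}$$

*simultaneously for all $\alpha$ with $\kappa(\alpha)\le c$.*

So the explicit formula describes the loss of the actual fit when $\kappa(\alpha)$ is small and $R(\alpha)$ is large compared with $\tau$.

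### 2.2. Approximation of the degrees of freedom

In practice the degrees of freedom are computed with the fitted weights $\hat F_\alpha=\operatorname{diag}\{b''(\hat\eta_{\alpha i})\}$:

$$\operatorname{df}(\alpha)=\operatorname{tr}\{(X^T\hat F_\alpha X+A_\alpha)^{-1}X^T\hat F_\alpha X\}.$$

Individual fitted weights may be far from the true ones. Their effect on the trace is nevertheless controlled by the loss.

**Result 3.** *Whenever the fit exists,*

$$|\operatorname{df}(\alpha)-\operatorname{tr}(G_\alpha F)|\le4\big[hL(\alpha)\operatorname{tr}\{(G_\alpha F)^2\}\big]^{1/2}+64\,hL(\alpha).$$

## 3. Smoothing parameter selection

### 3.1. Optimality of AIC

Up to a term free of $\alpha$, the deviance plus twice the degrees of freedom is

$$\operatorname{AIC}(\alpha)=2\sum_{i=1}^n\{b(\hat\eta_{\alpha i})-Y_i\hat\eta_{\alpha i}\}+2\operatorname{df}(\alpha).$$

Since the infimum need not be attained, let $\hat\alpha$ be any point with $\operatorname{AIC}(\hat\alpha)\le\inf_\alpha\operatorname{AIC}(\alpha)+1$. All infima are over $[0,\infty)^d$.

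**Result 4.** *Suppose that $h\log n\le c$, and put $\gamma=a+d\log n$. With probability at least $1-n^{-2}$, all fits exist and*

$$\big|\tfrac12\operatorname{AIC}(\alpha)-L(\alpha)-Z\big|\le C\big\{\sqrt{h\log n}\,L(\alpha)+\sqrt{\gamma L(\alpha)}+\gamma\big\} \tag{2}$$

*for every $\alpha$, where the random variable $Z$ does not depend on $\alpha$. On the same event, for all $0<\delta\le1$,*

$$L(\hat\alpha)\le\big(1+C\sqrt{h\log n}+\delta\big)\inf_\alpha L(\alpha)+\frac{C(a+d\log n)}{\delta}. \tag{3}$$

*Consequently $L(\hat\alpha)/\inf_\alpha L(\alpha)\to1$ in probability as $n\to\infty$, provided that $h\log n\to0$ and $\inf_\alpha L(\alpha)/\gamma\to\infty$ in probability. If $a$ and $d$ are bounded, the last condition may be replaced by $\inf_\alpha R(\alpha)/\log n\to\infty$.*

The result needs no bound on $\eta$, on the fitted values or on the eigenvalues of the penalties. Concurvity enters only through $h$ and $a$. Unlike Result 2, it covers smoothing parameters with large bias, where $R$ need not approximate $2L$.

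### 3.2. A lower bound for all selection rules

The term $\sqrt{h\log n}$ has no counterpart in the normal theory. Here it cannot be avoided.

**Result 5.** *There are absolute constants $c_1>0$ and $n_0$ with the following property. For either family, every $n\ge n_0$ and every $h_0\ge n^{-1/20}$, there exist a matrix $X$ of full column rank, a single diagonal penalty matrix with entries $0$ and $1$, and a finite set $\mathcal H\subset[-1,1]^n$ such that:*

*(i) every $\eta\in\mathcal H$ has $a=0$, $h\le h_0$ and $\inf_\alpha R(\alpha)\ge\sqrt n$;*

*(ii) for every rule $\check\alpha=\check\alpha(Y)$ there is an $\eta\in\mathcal H$ under which, with probability at least $1/20$, all fits exist, $\inf_\alpha L(\alpha)\ge\sqrt n$, and*

$$L(\check\alpha)\ge\big\{1+c_1\min\big(1,\sqrt{h_0\log n}\big)\big\}\inf_\alpha L(\alpha).$$

When $h_0\log n\le c$, taking $\delta=\sqrt{h_0\log n}$ in (3) makes the additive remainder negligible in these examples. The two bounds on the excess over one then agree up to a constant factor. Also, no weaker rate for $h$ than $h\log n\to0$ can guarantee asymptotic optimality, for AIC or any other rule.

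In the construction, heavy smoothing forces the fit to make one large error. The fit places it in the group of observations with the smallest mean response. The resulting loss is proportional to the true mean of that group, and the data determine the mean of the most extreme group only to within order $\sqrt{h\log n}$.

### 3.3. Equally spaced knots

For the usual spline model all the conditions can be checked. Fix $d$ and degrees $p_1,\dots,p_d\ge1$. Use an intercept and, for the $j$th covariate, the functions

$$x,\dots,x^{p_j},\qquad \{x-k/(K+1)\}_+^{p_j}\quad(k=1,\dots,K).$$

The $j$th penalty is the sum of squares of the last $K$ coefficients.

**Result 6.** *Let the covariate vectors be independent, with a common density on $[0,1]^d$ that is bounded away from zero and infinity. Let the true predictor be a fixed function $f_1(x_1)+\dots+f_d(x_d)$, where each $f_j$ is Hölder continuous with exponent $1/2$ and at least one $f_j$ is not a polynomial of degree at most $p_j$. If $K/\log n\to\infty$ and $K\log n/n\to0$, then for binary and for Poisson responses*

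$$L(\hat\alpha)\big/\inf_\alpha L(\alpha)\to1\quad\text{in probability.}$$

## 4. Discussion

Linearizing a GAM at the true predictor gives an identity that is valid over the whole range of smoothing. When $h\log n$ is small, this identity justifies AIC as it is used in practice, with estimated weights and an unrestricted search.

We have treated independent responses from two families with canonical links. Overdispersed data and estimating equations would need a sandwich form of the degrees of freedom. The leverage condition restricts the theory to low-rank smoothers. Result 5 uses a specially constructed penalty, so it does not show that the knot condition in Result 6 is necessary. Finally, we do not claim that the additive remainder in (3) has the best order.

## Appendix A.

Replacing $X$ by $X(X^TFX)^{-1/2}$, and transforming the $D_j$ accordingly, leaves the fitted values, $G_\alpha$ and $\operatorname{df}$ unchanged. In A.1–A.5 we therefore assume $X^TFX=I$, so that $\|x_i\|^2\le h$ and $\|Xu\|_v=\|u\|$. Suppressing $\alpha$, put

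$$\xi=X^T(Y-\mu),\quad \beta^0=X^TF\eta,\quad e=\eta-X\beta^0,\quad S=(I+A)^{-1},\quad B=(S-I)\beta^0,$$

$$s=\{\operatorname{tr}(S^2)\}^{1/2},\qquad \theta=\hat\beta-\beta^0,\qquad \Delta=\hat\eta-\eta=X\theta-e .$$

Then $X^TFe=0$, $\|e\|_\infty=a$, $\theta=X^TF\Delta$ and $R=s^2+\|B\|^2+\|e\|_v^2$.

### A.1. Derivation of Result 1

Suppose $\|X\xi\|_\infty<1$ and set $Y^*=\mu+FX\xi$. Each $Y_i^*$ lies in the open range of $b'$, because $v_i$ equals $\mu_i(1-\mu_i)$ or $\mu_i$. Also $X^TY^*=X^TY$. The negative log likelihood therefore equals $\sum_i\{b(x_i^T\beta)-Y_i^*x_i^T\beta\}$, which is strictly convex and coercive. This gives existence and uniqueness for every $\alpha$, as in the criterion of Haberman (1974).

Both families satisfy $|b'''|\le b''$. Since

$$\ell_i=\Delta_i^2\int_0^1(1-t)\,b''(\eta_i+t\Delta_i)\,dt,\qquad r_i=\Delta_i^2\int_0^1(1-t)\,b'''(\eta_i+t\Delta_i)\,dt,$$

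we have $|r_i|\le\ell_i$. The score equation $X^T\{Y-b'(\hat\eta)\}=A\hat\beta$ reads $\xi-\theta-X^Tr=A(\beta^0+\theta)$. Hence

$$\theta=S\xi+B-SX^Tr, \tag{4}$$

which gives (1). ∎

We record three further inequalities. From $|b'''|\le b''$ we get $v_ie^{-|t|}\le b''(\eta_i+t)\le v_ie^{|t|}$, and so

$$\ell_i\ge v_i(e^{-|\Delta_i|}-1+|\Delta_i|)\ge\frac{v_i\Delta_i^2}{2+|\Delta_i|}. \tag{5}$$

It follows that $v_i|\Delta_i|\le\sqrt{2v_i\ell_i}+\ell_i$. As $u^T\theta=\sum_i(Xu)_iv_i\Delta_i$,

$$|u^T\theta|\le\|u\|\sqrt{2L}+\|Xu\|_\infty L\qquad(u\in\mathbb R^p). \tag{6}$$

Finally, $\|\Delta\|_\infty\le a+\sqrt h\|\Delta\|_v$, while (5) gives $\|\Delta\|_v^2\le(2+\|\Delta\|_\infty)L$. Therefore

$$(\|\theta\|^2+\|e\|_v^2)^{1/2}=\|\Delta\|_v\le\sqrt{(2+a)L}+\sqrt h\,L. \tag{7}$$

### A.2. A uniform bound for the score

Put $\rho=\sqrt{h\log n}$. The splitting in the following lemma is what keeps $d$ out of the leading constant in (3).

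**Lemma.** *If $\rho\le1$, the following holds with probability at least $1-n^{-2}$. We have $\|X\xi\|_\infty\le C\rho$, and for every $\alpha$ there is a splitting $\xi=\xi_1+\xi_2$ with*

$$\max_{k=0,1,2}\|XS^k\xi_1\|_\infty\le C\rho,\qquad |B^T\xi_1|+|B^TS\xi_1|\le C\|B\|,\qquad\|\xi_2\|\le C\sqrt\tau, \tag{8}$$

$$|\xi^TS^k\xi-\operatorname{tr}(S^k)|\le C(s\sqrt\tau+\tau)\qquad(k=1,2). \tag{9}$$

*Proof. Step 1: a finite net.* We use the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995): $J\ge d$ polynomials of degree at most $k$ in $d$ variables have at most $(8ekJ/d)^d$ sign patterns in $\{-1,0,1\}^J$. Balcan et al. (2022) use counting of this kind for regularization parameters.

Let $\bar B=B/\|B\|$, with $\bar B=0$ if $B=0$. The entries of $S$ and $B$ are polynomials in $\alpha$ of degree at most $p$, divided by $\det(I+A)>0$. The position of an entry of $S$ or $\bar B$ relative to a given number is thus determined by the signs of at most two polynomials of degree at most $2p$.

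Let that number run through the multiples of $n^{-3}$ in $[-1,1]$, and choose one $\alpha$ for each sign pattern that occurs. This gives a set $\mathcal N$ of at most $n^{Cd}$ points. For every $\alpha$, both $S$ and $\bar B$ are within $n^{-2}$ of their values at some point of $\mathcal N$, in Frobenius and Euclidean norm respectively.

*Step 2: comparison with a normal vector.* For binary data, $\xi=\sum_k\psi_k$ is a sum of independent centred vectors. If primes denote an independent copy, the differences $\zeta_k=\psi_k-\psi_k'$ satisfy

$$\|\zeta_k\|^2\le h,\qquad \sum_kE\zeta_k\zeta_k^T\preceq2I.$$

For Poisson data, replace $Y_i$ by a sum of $J$ Bernoulli variables with mean $\mu_i/J$. The same properties hold. As $J\to\infty$ the law and the covariance of $\xi$ converge, and the moment bounds below pass to the limit by Fatou's lemma.

Let $W$ be the largest eigenvalue of $\sum_k\zeta_k\zeta_k^T$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $P(W\ge w)\le p(2e/w)^{w/h}$ for $w\ge2e$. This is at most $n^{1-w}$ for $w\ge2e^2$. Hence $\|W\|_{L^q}\le C$ for $1\le q\le4\log n$.

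Let $g$ be standard normal in $\mathbb R^p$, let $g_k$ be independent standard normal scalars, and let $\sigma_k$ be independent random signs. For any seminorm $N$ and such $q$, the usual symmetrization argument (Ledoux and Talagrand, 1991) gives

$$\|N(\xi)\|_{L^q}\le\Big\|N\Big(\sum_k\sigma_k\zeta_k\Big)\Big\|_{L^q}\le\sqrt{\frac\pi2}\,\Big\|N\Big(\sum_kg_k\zeta_k\Big)\Big\|_{L^q}\le C\|N(g)\|_{L^q}. \tag{10}$$

The last step uses Jensen's inequality and the fact that, given the $\zeta_k$, the normal vector $\sum_k g_k\zeta_k$ has covariance at most $WI$.

*Step 3: the splitting.* For $\alpha\in\mathcal N$ define the seminorm

$$N_\alpha(u)=\inf_{u=u_1+u_2}\Big\{\rho^{-1}\sum_{k=0}^2\|XS^ku_1\|_\infty+|\bar B^Tu_1|+|\bar B^TSu_1|+\tau^{-1/2}\|u_2\|\Big\}.$$

Taking $u_2=0$ shows that $EN_\alpha(g)\le C$. Taking $u_1=0$ shows that $N_\alpha$ is $\tau^{-1/2}$-Lipschitz. Since $\log|\mathcal N|\le C\tau$, Gaussian concentration and (10) give

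$$\big\|\max_{\alpha\in\mathcal N}N_\alpha(\xi)\big\|_{L^q}\le C .$$

By (10), the same bound holds for $\|X\xi\|_\infty/\rho$ and for $\|\xi\|/\sqrt n$.

*Step 4: quadratic forms.* Let $T$ range over the matrices $S$ and $S^2$ with $\alpha\in\mathcal N$. Put $w_T=\{\operatorname{tr}(T^2)\}^{1/2}+\sqrt\tau$ and $N_*(u)=\max_T\|Tu\|/w_T$. The argument of Step 3 gives $\|N_*(\xi)\|_{L^q}\le C$ for $q\le4\log n$.

Now fix $q=2\log n$. We have $\xi^TT\xi-\xi'^TT\xi'=(\xi-\xi')^TT(\xi+\xi')$. Exchanging $\psi_k$ and $\psi_k'$ changes the sign of $\zeta_k$ and leaves $\xi+\xi'$ unchanged. By Jensen's inequality, therefore,

$$\Big\|\max_T\frac{|\xi^TT\xi-E\xi^TT\xi|}{\sqrt\tau\,w_T}\Big\|_{L^q}\le\Big\|\max_T\frac{|\sum_k\sigma_k\zeta_k^TT(\xi+\xi')|}{\sqrt\tau\,w_T}\Big\|_{L^q}.$$

Given the summands, each variable on the right is sub-Gaussian with variance proxy at most $WN_*(\xi+\xi')^2/\tau$. There are at most $e^{C\tau}$ of them. The right side is thus at most $C\|\sqrt W\,N_*(\xi+\xi')\|_{L^q}$, which is at most $C$ by the Cauchy–Schwarz inequality.

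*Step 5: conclusion.* Apply Markov's inequality with $q=2\log n$ to the sum of the variables bounded in Steps 3 and 4. With probability at least $1-n^{-2}$ we get the assertions for $\alpha\in\mathcal N$, together with $\|\xi\|\le C\sqrt n$. Since $d\le n$, also $\|\xi_1\|\le Cn$. For general $\alpha$, use the splitting of its representative in $\mathcal N$. Changes of size $n^{-2}$ in $S$ and $\bar B$ affect only the constants in (8) and (9). ∎

For small enough $c$, the event of the lemma implies $\|X\xi\|_\infty<1$, so all fits exist on it. We work on this event in A.3 and A.5.

### A.3. Derivation of Result 2

Let $\tilde\Delta=\tilde\eta-\eta=X(S\xi+B)-e$ and $k=\|\tilde\Delta\|_\infty$. By (8) and (9),

$$k\le C\kappa(\alpha)\le\tfrac12,\qquad\big|\|\tilde\Delta\|_v^2-R\big|\le C(\sqrt{\tau R}+\tau). \tag{11}$$

Define $\tilde L$ and $\tilde r$ like $L$ and $r$, with $\tilde\eta$ in place of $\hat\eta$. The bounds on $b''$ in A.1 give $|\tilde r_i|\le v_i\tilde\Delta_i^2$ and $|2\tilde L-\|\tilde\Delta\|_v^2|\le2k\|\tilde\Delta\|_v^2$. It remains to compare $L$ with $\tilde L$.

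Put $u=\hat\eta-\tilde\eta$ and

$$J_i=\{b'(\hat\eta_i)-b'(\tilde\eta_i)\}u_i,\qquad J=\sum_iJ_i,\qquad Q=\sum_iv_i|\tilde\Delta_iu_i|.$$

The coefficient vector $\tilde\beta=S(\beta^0+\xi)$ of $\tilde\eta$ satisfies $A\tilde\beta=X^T\{Y-b'(\tilde\eta)+\tilde r\}$. Subtract this from the score equation and multiply by $(\hat\beta-\tilde\beta)^T$. Since $A\succeq0$, we obtain $J\le-\tilde r^Tu\le kQ$.

On the other hand,

$$J_i\ge b''(\tilde\eta_i)|u_i|(1-e^{-|u_i|})\ge\frac{v_iu_i^2}{2(1+|u_i|)},$$

so $v_i|u_i|\le\sqrt{2v_iJ_i}+2J_i$ and $Q\le\|\tilde\Delta\|_v\sqrt{2J}+2kJ$. Together these bounds give $J\le8k^2\|\tilde\Delta\|_v^2$ and $Q\le8k\|\tilde\Delta\|_v^2$.

By convexity, $L-\tilde L-\{b'(\tilde\eta)-\mu\}^Tu$ lies in $[0,J]$. Hence $|L-\tilde L|\le2Q+J\le Ck\|\tilde\Delta\|_v^2$, and (11) completes the proof. ∎

### A.4. Derivation of Result 3

For $M\succ0$ let

$$\varphi(M)=\operatorname{tr}\{(M+A)^{-1}M\}=p-\operatorname{tr}\{A^{1/2}(M+A)^{-1}A^{1/2}\}.$$

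We must bound $|\varphi(X^T\hat FX)-\varphi(I)|$. The gradient of $\varphi$ satisfies

$$0\preceq\nabla\varphi(M)=(M+A)^{-1}A(M+A)^{-1}\preceq(M+A)^{-1}. \tag{12}$$

Also $0\preceq A^{1/2}(M+A)^{-1}A^{1/2}\preceq I$, so a change of rank $k$ in $M$ changes $\varphi$ by at most $k$.

Put $w_i=b''(\hat\eta_i)-v_i$ and write $X^T\hat FX=I+E_1+E_2$. Here $E_1$ is the sum of $w_ix_ix_i^T$ over the indices with $|\Delta_i|\le1/3$, and $E_2$ is the sum over the rest.

For the first set of indices, $|w_i|\le1.2\,v_i|\Delta_i|\le v_i/2$. By (5), the sum of $w_i^2/v_i$ over this set is at most $4L$. Along the segment from $I$ to $I+E_1$ we have $M\succeq I/2$, and so $\nabla\varphi\preceq2S$. Since

$$\sum_iv_i(x_i^TSx_i)^2\le h\sum_iv_i\|Sx_i\|^2=hs^2,$$

the Cauchy–Schwarz inequality gives $|\varphi(I+E_1)-\varphi(I)|\le4s\sqrt{hL}$.

For the other indices, $|b'''|\le b''$, (1) and (5) give

$$|w_i|\le|b'(\hat\eta_i)-\mu_i|\le v_i|\Delta_i|+\ell_i\le8\ell_i .$$

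So $E_2$ has nuclear norm at most $8hL$. Split it spectrally as $E_2'+E_2''$, where $E_2''$ carries the eigenvalues below $-1/4$. While $E_2'$ is added we have $M\succeq I/4$, so by (12) $\varphi$ changes by at most $32hL$. The matrix $E_2''$ has rank at most $32hL$, so adding it changes $\varphi$ by at most that amount. ∎

### A.5. Derivation of Result 4

We first show that the loss controls $s^2$. Put $y=\|S\xi_1\|$. By (8) and (9), the numbers $y$, $\|S\xi\|$ and $s$ differ by at most $C\sqrt\tau$. Since $\|X^Tr\|\le\sqrt hL$, (4) and (7) give

$$\|B\|\le\sqrt{(2+a)L}+2\sqrt hL+y+C\sqrt\tau. \tag{13}$$

Multiplying (4) by $\xi_1^TS$ gives

$$y^2=(S\xi_1)^T\theta-B^TS\xi_1+(XS^2\xi_1)^Tr-(S\xi_1)^TS\xi_2 .$$

By (1), (6) and (8), the right side is at most $y\sqrt{2L}+C(\rho L+\|B\|+y\sqrt\tau)$. Substituting (13) and solving for $y$, we obtain

$$y^2+s^2\le C(L+\gamma),\qquad\|B\|\le C\{\sqrt{(1+a)L}+\sqrt hL+\sqrt\gamma\}. \tag{14}$$

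Now let $Z=\sum_i\{b(\eta_i)-Y_i\eta_i\}+(Y-\mu)^Te$. The usual optimism calculation (Efron, 1986) gives

$$\tfrac12\operatorname{AIC}-L-Z=\operatorname{df}-\xi^T\theta .$$

Result 3 and (14) give $|\operatorname{df}-\operatorname{tr}S|\le C\sqrt h\,(L+\gamma)$. By (4),

$$\xi^T\theta-\operatorname{tr}S=\xi_2^T\theta+(\xi^TS\xi-\operatorname{tr}S)-\xi_2^TS\xi+\xi_1^TB-(XS\xi_1)^Tr .$$

We bound the five terms in absolute value.

- Since $\|X\xi_2\|_\infty\le\|X\xi\|_\infty+\|X\xi_1\|_\infty\le C\rho$, (6) bounds the first by $C(\sqrt{\tau L}+\rho L)$.
- The second and third are at most $C(s\sqrt\tau+\tau)$.
- The fourth is at most $C\|B\|$.
- By (1) and (8), the fifth is at most $C\rho L$.

With (14), this proves (2).

The right side of (2) is at most $\epsilon L+C\gamma/\delta$, where $\epsilon=C\rho+\delta/4$. For small enough $c$ we have $\epsilon\le1/2$. The definition of $\hat\alpha$ then gives

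$$(1-\epsilon)L(\hat\alpha)\le(1+\epsilon)\inf_\alpha L(\alpha)+C\gamma/\delta .$$

As $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$, (3) follows. Letting $\delta\to0$ slowly gives the limit statement.

Finally, (7) and (14) imply $R\le C\{(1+a)L+hL^2+\gamma\}$ for every $\alpha$. If $a$ and $d$ are bounded, $L(\alpha)=O(\log n)$ therefore forces $R(\alpha)=O(\log n)$. This proves the last assertion. ∎

### A.6. Derivation of Result 5

Throughout, $n$ is large, and all limits are uniform in $h_0$. With $C_0$ a large absolute constant, put

$$m=\lceil\max(6/h_0,\,C_0\log n)\rceil,\qquad\omega=\Big(\frac{\log n}{40m}\Big)^{1/2},\qquad M=\sqrt n .$$

Then $m\le7n^{1/20}$, $cn^{-1/40}\le\omega\le1/6$ and $\omega\ge c\min(1,\sqrt{h_0\log n})$.

*Step 1: a prior.* We use a sparse two-point mixture, of the kind studied by Ingster (1997). Let $P_t$ be the law of the total $T$ of $m$ responses with predictor $t$. Put $t_*=\lfloor mb'(-2\omega)\rfloor$, and define $\pi\in(0,1)$ by $\pi P_{-\omega}(t_*)=(1-\pi)P_0(t_*)$. Then

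$$\pi P_{-\omega}(y)=(1-\pi)P_0(y)\,e^{\omega(t_*-y)}. \tag{15}$$

Also $\pi\le1/2$, because $\pi/(1-\pi)=\exp[\omega t_*-m\{b(0)-b(-\omega)\}]\le1$.

For $1\le y\le t_*$, the ratio $P_0(y-1)/P_0(y)$ is $y/(m-y+1)$ in the binary case and $y/m$ in the Poisson case. Both are at most $e^{-2\omega}$. Under $P_0$ and given $T\le t_*$, the variable $t_*-T$ is therefore stochastically smaller than a geometric variable with ratio $e^{-2\omega}$. So the conditional mean of $e^{\omega(t_*-T)}$ lies in $[1,2]$.

Let $\nu$ be the probability of $T\le t_*$ under $(1-\pi)P_0+\pi P_{-\omega}$. By (15),

$$2(1-\pi)P_0(T\le t_*)\le\nu\le3(1-\pi)P_0(T\le t_*). \tag{16}$$

Stirling's formula gives $P_{-2\omega}(t_*)\ge c/\sqrt m$. Since $b''\le1$ on $(-\infty,0]$,

$$\nu\ge P_0(t_*)\ge P_{-2\omega}(t_*)\,e^{-2\omega-2m\omega^2}\ge cm^{-1/2}n^{-1/20}.$$

Hence $N=\lfloor1/\nu\rfloor$ satisfies $1\le N\le n^{1/10}$.

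*Step 2: the design.* The model has one free predictor value for each of the following blocks of observations.

- There are $N$ test blocks of size $m$, with values $\vartheta_1,\dots,\vartheta_N$. Under the prior, their true values are independent, equal to $-\omega$ with probability $\pi$ and to $0$ otherwise.
- There are $N'$ noise blocks of size $m$, with values $\vartheta_1',\dots,\vartheta_{N'}'$ and true values $0$.
- One anchor block contains the remaining $m_0$ observations. It has value $\vartheta_0$ and true value $1$.

Let $\mathcal H$ be the support of this prior.

To define $N'$, call a test or noise block regular if its sample mean lies between $1/2$ and $3/2$ times its true mean. Let $U$ be the loss of the unpenalized fit in one noise block if that block is regular, and zero otherwise. On a regular block, $U$ is comparable to $m\{\bar Y-b'(0)\}^2$. The fourth moment of $\sqrt m\{\bar Y-b'(0)\}$ is bounded, and a block is irregular with probability at most $2e^{-cm}$. Hence $c\le EU\le C$ and $EU^2\le C$. Put

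$$\bar\mu=\tfrac12\{b'(0)+b'(-\omega)\},\qquad N'=\lfloor mM\bar\mu/EU\rfloor .$$

Then $m(N+N')=O(n^{3/5})$, so $m_0\ge n/2$. The penalty is

$$\alpha\Big\{\Lambda\Big(M\vartheta_0+\sum_{k=1}^N\vartheta_k\Big)^2+\Lambda^{-1}\sum_{l=1}^{N'}\vartheta_l'^2\Big\},$$

where $\Lambda$ will be chosen large. A change of basis makes the penalty matrix diagonal with entries $0$ and $1$. The fitting problem separates into the noise blocks and a main part, consisting of the anchor and test blocks.

Clearly $a=0$. Since $b''\ge1/6$ on $[-1,1]$, we have $h\le6/m\le h_0$. For large $\Lambda$ and $\alpha<1$, the noise blocks contribute at least $N'/2\ge\sqrt n$ to $R(\alpha)$. As $\Lambda\to\infty$, uniformly in $\alpha\ge1$, the squared linearized bias in the main part tends to the squared weighted distance from the truth to the hyperplane

$$M\vartheta_0+\sum_{k=1}^N\vartheta_k=0. \tag{17}$$

This squared distance is at least $(M-N)^2/(6M^2/m_0+6N/m)\ge cn^{9/10}$. So (i) holds for large $\Lambda$.

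*Step 3: the losses.* With probability tending to one, all test and noise blocks are regular, the anchor mean satisfies $|\bar Y_0-b'(1)|\le n^{-1/3}$, and the unpenalized loss of the noise blocks is

$$mM\{\bar\mu+O(n^{-1/6})\}. \tag{18}$$

The first statement follows from a union bound, and the other two from Chebyshev's inequality. Call this event $\mathcal E$. On $\mathcal E$ all fits exist, and the unpenalized loss of the main part is $O(mN+n^{1/3})=mM\,O(n^{-1/6})$.

Let $\mathcal F$ be the event that exactly one test block, say $\hat k$, has total at most $t_*$. Write $\mu^*$ for the true mean in that block. On $\mathcal E\cap\mathcal F$, consider the fit of the main part under constraint (17). For a Lagrange multiplier $\lambda$,

$$b'(\hat\vartheta_k)=\bar Y_k-\lambda\quad(1\le k\le N),\qquad b'(\hat\vartheta_0)=\bar Y_0-mM\lambda/m_0 .$$

If $\lambda\le0$, then $\hat\vartheta_0\ge1/2$ and all $\hat\vartheta_k\ge-C$, which contradicts (17). So $0<\lambda<\bar Y_{\hat k}\le3/2$, and $\hat\vartheta_0=1+O(n^{-1/3})$.

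For test blocks $k\ne\hat k$ we have $1/m\le b'(\hat\vartheta_k)\le\bar Y_k$, and thus $|\hat\vartheta_k|\le C\log m$. The constraint now gives $\hat\vartheta_{\hat k}=-M\{1+O(n^{-1/3})\}$. The blocks other than $\hat k$ contribute $O(n^{1/3}+mN\log m)$ to the loss. The constrained loss of the main part is therefore

$$mM\{\mu^*+O(n^{-1/6})\}. \tag{19}$$

On $\mathcal E$ each part has a strictly convex, coercive negative log likelihood. Its fit therefore converges to the unpenalized fit as its penalty weight tends to zero, and to the constrained fit as the weight tends to infinity. The joint law of $(\eta,Y)$ does not depend on $\Lambda$. We may thus fix $\Lambda$ so large that, after removing from $\mathcal E$ an event of probability at most $1/n$:

- for all $\alpha<1$, the loss of the noise blocks is within $1$ of its unpenalized value;
- for all $\alpha\ge1$, the loss of the main part is within $1$ of its constrained value.

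By (18) and (19), on $\mathcal E\cap\mathcal F$,

$$\inf_{\alpha<1}L(\alpha)=mM\{\bar\mu+O(n^{-1/6})\},\qquad\inf_{\alpha\ge1}L(\alpha)=mM\{\mu^*+O(n^{-1/6})\}. \tag{20}$$

The upper bounds here come from $\alpha=0$ and $\alpha\to\infty$. In particular $\inf_\alpha L(\alpha)\ge\sqrt n$.

*Step 4: every rule errs.* On $\mathcal F$, say that $\check\alpha$ errs if $\check\alpha\ge1$ and $\mu^*=b'(0)$, or if $\check\alpha<1$ and $\mu^*=b'(-\omega)$. We have $|\mu^*-\bar\mu|\ge\omega/12$, and $\omega$ is much larger than $n^{-1/6}$. By (20), an error on $\mathcal E\cap\mathcal F$ implies $L(\check\alpha)\ge(1+\omega/20)\inf_\alpha L(\alpha)$.

Given any data in $\mathcal F$, (15) shows that $b'(0)$ has posterior probability at most $1/2$ as the value of $\mu^*$. The probability of an error is therefore at least

$$P\{\mathcal F,\ \mu^*=b'(0)\}=N(1-\pi)P_0(T\le t_*)(1-\nu)^{N-1}\ge\tfrac13N\nu(1-\nu)^{N-1}\ge\frac1{6e},$$

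by (16) and $1/2\le N\nu\le1$. Since $1/(6e)>1/20$ and $P(\mathcal E)\to1$, the event in (ii) has probability at least $1/20$ under the prior. It has at least that probability under some $\eta\in\mathcal H$. ∎

### A.7. Derivation of Result 6

Here constants may depend on the fixed quantities in the statement. Let $\mathcal S$ be the additive spline space, and let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm. Inside $\|\cdot\|_v$, a function stands for its values at the design points. The spline facts used below are in de Boor (2001).

Centred components are orthogonal in $L^2$, so $\|g\|_\infty^2\le CK\|g\|_2^2$ on $\mathcal S$. The $v_i$ are bounded above and below. Since $K\log n/n\to0$, the matrix Chernoff inequality shows that, with probability tending to one,

$$cn\|g\|_2^2\le\|g\|_v^2\le Cn\|g\|_2^2\qquad(g\in\mathcal S). \tag{21}$$

Condition on such covariates. Then $X$ has full rank and $h\le CK/n$. There is a $g^0\in\mathcal S$ with $\|\eta-g^0\|_\infty\le CK^{-1/2}$, and so

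$$a\le\|\eta-g^0\|_\infty+\sqrt h\,\|\eta-g^0\|_v\le C .$$

By Result 4 it remains to show that $\inf_\alpha R(\alpha)/\log n\to\infty$.

Suppose that $f_1$ is not a polynomial of degree at most $p_1$, and consider any $\alpha$ with $R(\alpha)\le\sqrt n$. Let $\bar g\in\mathcal S$ have values $G_\alpha F\eta$. Then $\|\bar g-\eta\|_v^2\le\sqrt n$. Applying (21) to $\bar g-g^0$ gives $\|\bar g-\eta\|_2=o(1)$, uniformly over such $\alpha$.

Let $g_1$ be the truncated polynomial part of the first component of $\bar g$, with coefficient vector $u$. The assumption on $f_1$ gives $c\le\|g_1\|_2\le\|g_1\|_\infty\le\sqrt K\|u\|$. The normal equations for $\bar g$ give

$$\alpha_1\|u\|^2=g_1^TF(\eta-\bar g)\le Cn^{3/4}\sqrt K\,\|u\| .$$

Hence $\alpha_1\le CKn^{3/4}$.

This bound forces a large variance. Consider a combination $g$, with coefficient vector $z$, of the B-splines in the first covariate whose knots are all interior. It satisfies $\|g\|_2^2\ge c\|z\|^2/K$. Its truncated polynomial coefficients are $(K+1)^{p_1}\nabla^{p_1+1}z/p_1!$, where $\nabla$ is the difference operator.

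Fix a nonzero smooth function $\phi$ supported in $[1/4,1/2]$. For $k\le cK$ put $J=\lfloor K/k\rfloor$. Let $z$ range over the span of the $k$ sequences $\{\phi(l/J-i)\}_l$, for $i=0,\dots,k-1$. These sequences have disjoint supports, as do their differences of order $p_1+1$. Therefore $\|\nabla^{p_1+1}z\|^2\le CJ^{-2p_1-2}\|z\|^2$, and the penalty of $g$ is at most

$$C\alpha_1K^{-1}k^{2p_1+2}\|g\|_2^2\le Cn^{-1/4}k^{2p_1+2}\|g\|_v^2 .$$

For $k=\lfloor c\min\{K,n^{1/(8p_1+8)}\}\rfloor$ this is at most $\|g\|_v^2$. By the minimax principle, $G_\alpha F$ has at least $k$ eigenvalues of size $1/2$ or more, so $R(\alpha)\ge k/4$. Thus $\inf_\alpha R(\alpha)\ge\min(\sqrt n,k/4)$, which grows faster than $\log n$. ∎
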